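\documentclass{amsart}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\numberwithin{equation}{section}

\begin{document}

\title[Shattering and Recovery in Markov Clustering]{Shattering and Recovery of Planted Communities in Markov Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Markov clustering (MCL) has been a standard method for finding communities in networks for twenty-five years. It repeatedly squares the transition matrix of a random walk and raises its entries to a power $r>1$. The most basic question about such a method is whether it finds communities that have been planted in a random graph. For MCL, the available answers have been experimental.

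We answer this question for the planted partition model, for every $r>1$ and for average degrees $d=n^{\alpha+o(1)}$ ranging from logarithmic to linear in the number $n$ of vertices, apart from boundary values of the parameters. Each row of the MCL matrix is treated as a generative model that is retrained in closed loop at temperature $1/r$.

With high probability the process converges, to one of three outcomes. Below an explicit exponent $\alpha_c(r)>0$, every vertex becomes its own cluster, however strong the communities are. Above it, MCL returns either exactly the planted communities or a single cluster, according to an explicit threshold on their strength. For the default value $r=2$ and two communities, recovery requires a degree of order $n^{2/3}$, for which we find the sharp constant, and a ratio of edge probabilities of at least $3.38\ldots$
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
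\section{Introduction}
Markov clustering (MCL), introduced by van Dongen~\cite{vandongen2000thesis,vandongen2008}, is among the most widely used graph clustering algorithms, particularly in biology, where it is a routine way of grouping proteins into families~\cite{enright2002}. Starting from the transition matrix of a random walk, it alternates two operations. ``Expansion'' squares the matrix. ``Inflation'' raises every entry to a power $r>1$ and renormalizes. The clusters are read from the support of the limit.

We want to know when these clusters are the right ones. The usual test is the planted partition model, a random graph whose edges are more likely inside hidden communities than between them. In this model exact recovery is possible, by efficient algorithms, from average degrees of order $\log n$~\cite{abbe2016,mossel2016}; see~\cite{abbe2018} for a survey. Nonlinear heuristics are harder to analyze, because each iteration reuses the same random edges. For label propagation, results in ranges of polynomial degree appear in~\cite{kothapalli2013,kiwi2023}.

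The existing theory of MCL is mostly structural. In~\cite{vandongen2000thesis,vandongen2008}, van Dongen describes the matrices fixed by both operations, proves quadratic convergence around them, shows that reversibility is preserved, and conjectures convergence for undirected input. An approach to convergence through the projective metric is proposed in~\cite{mahatha2026}. None of this identifies the clusters returned on a random graph. That question has been studied by simulation since the algorithm was introduced~\cite{vandongen2000performance,brohee2006,lancichinetti2009}. To our knowledge no theorem establishes either success or failure of MCL on the planted partition model, or determines its output on an Erd\H{o}s--R\'enyi graph.

Our starting point is the analysis of closed-loop learning by Marchi, Soatto, Chaudhari, and Tabuada~\cite{marchi2024}. They study a generative model retrained on its own samples, drawn at some temperature. Their method is to follow the gap between the largest and smallest probabilities on a chosen set of outputs, while treating everything other than the temperature as a bounded perturbation. Inflation is their temperature function at temperature $1/r$, and we apply this method to the rows of the MCL matrix. The new difficulty is that the dimension grows, so that a perturbation of vanishing total mass can take over a row if it is concentrated enough. Walks that return to their starting point are such a perturbation.

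We obtain the following results for graphs with $n$ vertices and average degree $d=n^{\alpha+o(1)}$. 1) If $\alpha$ is smaller than
\begin{equation}\label{eq:alphac}
    \alpha_c(r)=\frac{2r-2}{2r-1}\cdot\frac{1}{\max_{j\in\mathbb Z_{\ge0}}2^j(2-r^j)},
\end{equation}
then MCL returns $n$ singletons (Theorem~\ref{theo:low}). In particular, no fixed inflation succeeds at polylogarithmic degrees $d\ge2\log n$. 2) If $\alpha>\alpha_c(r)$, then MCL returns exactly the planted communities when their strength exceeds an explicit threshold, and a single cluster when it is below. The threshold jumps at $\alpha=\frac12,\frac14,\frac18,\dots$ (Theorem~\ref{theo:high}). 3) For $r>\frac32$, which includes the default $r=2$, we locate the critical degree up to a factor $1+o(1)$ (Theorem~\ref{theo:critical}). In all three cases the convergence of the process is part of the conclusion.

\section{Notation}
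\begin{itemize}
    \item We write $[n]=\{1,\dots,n\}$. The identity matrix is $\Id$, the all-ones matrix is $J$, and the all-ones vector is $\mathbf 1$.

    \item A matrix $X$ has entries $X(i,j)$ and rows $X(i,\cdot)$. Its matrix powers are $X^\ell$ and its entrywise powers are $X^{\circ r}$. We use the norm $\norm{X}=\max_i\sum_j|X(i,j)|$, which for a single row is the $1$-norm.

    \item Inequalities between vectors or matrices, and relations such as $X=(1+O(\varepsilon))Y$, are meant entrywise and uniformly over the entries.

    \item For a positive vector $a$ and an index set $I$, we put
    $$V_I(a)=\max_{i\in I}\log a_i-\min_{i\in I}\log a_i.$$

    \item The relation $X\lesssim Y$ means $X\le d^{o(1)}Y$ as $n\to\infty$, and $X\approx Y$ means $X\lesssim Y\lesssim X$. When $\alpha>0$, the factors $d^{o(1)}$ and $n^{o(1)}$ are interchangeable.

    \item The letter $c$ is a positive constant that may change from line to line. Constants may depend on the model parameters, and on an iteration number or walk length when that is held fixed.

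    \item An event holds w.h.p.\ (with high probability) if its probability tends to one as $n\to\infty$.
\end{itemize}

\section{Markov Clustering as Closed-Loop Learning}\label{sec:model}
We regard row $i$ of a stochastic matrix as a generative model over the vertices. In one iteration, this model is fitted to the distribution obtained by drawing a vertex from row $i$ and then drawing from the row of that vertex. The result is filtered through a temperature function.

\subsection{Inflation as temperature control}
Fix $r>1$. For a probability vector $x$ on $[n]$, let
\begin{equation}\label{eq:tau}
    \tau(x)_j=\frac{x_j^r}{Z(x)},\qquad Z(x)=\sum_{l=1}^n x_l^r\ge n^{1-r},
\end{equation}
where the inequality is Jensen's. On matrices, $\tau$ acts row by row. The function $V_I$ is a logarithmic form of the Lyapunov function of~\cite{marchi2024}, and $V_I(\tau(x))=rV_I(x)$ when $x$ is positive on $I$. Thus $\tau$ fixes every vector that is uniform on its support, and amplifies any departure from uniformity.

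\subsection{Clustering process}
Let $A$ be the adjacency matrix of a simple graph on $[n]$, with a loop of weight one added at every vertex, as is customary for MCL. Let $M_0$ be $A$ with its rows normalized to sum to one. The MCL process, in exact arithmetic and without pruning, is
\begin{equation}\label{eq:mcl}
    M_{k+1}=\tau\left(M_k^2\right),\qquad k\in\mathbb Z_{\ge0}.
\end{equation}
We say that it \emph{returns} a partition $\mathcal P$ of $[n]$ if $M_k$ converges and each part $C\in\mathcal P$ has a nonempty subset $T_C$ such that, for all $i\in C$, row $i$ of the limit is uniform on $T_C$. Such a limit is fixed by both expansion and inflation. The weakly connected components of its support, which are the clusters reported by the algorithm, are the parts of $\mathcal P$.

We will use van Dongen's observation that every $M_k$ is reversible. Define
\begin{equation}\label{eq:pi}
    \pi_0=A\mathbf 1,\qquad \pi_{k+1}(i)=\pi_k(i)^r\,Z\left(M_k^2(i,\cdot)\right).
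\end{equation}
Then $\pi_{k+1}(i)M_{k+1}(i,j)=\left(\pi_k(i)M_k^2(i,j)\right)^r$, so by induction $\pi_k(i)M_k(i,j)$ is symmetric in $i$ and $j$.

\subsection{Problem statement}
Given a random graph with planted communities, we ask whether the process~\eqref{eq:mcl} converges and which partition it returns, as a function of the inflation, the average degree, and the strength of the communities.

\section{A standard class of graphs}\label{sec:graphs}
Fix $K\ge2$ and split $[n]$ into $K$ communities of size $n/K$. Let $\Pi(i,j)=K/n$ if $i$ and $j$ lie in the same community and $\Pi(i,j)=0$ otherwise. For $\mu\in[0,1)$, define the symmetric stochastic matrix
\begin{equation}
    Q_\mu=\mu\Pi+(1-\mu)J/n.
\end{equation}
Its entries lie between $(1-\mu)/n$ and $K/n$. Moreover $\Pi Q_\mu=Q_\mu$ and $Q_\mu Q_\nu=Q_{\mu\nu}$.

\begin{assumption}\label{ass:graph}
    Each pair $i\ne j$ is an edge independently with probability $d\,Q_\lambda(i,j)\le1$. The parameters $r>1$, $K$, and $\lambda\in[0,1)$ are fixed, while $d=d(n)$ satisfies
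    $$d\ge2\log n,\qquad \frac{\log d}{\log n}\xrightarrow[n\to\infty]{}\alpha\in[0,1].$$
\end{assumption}
If $p$ and $q$ are the edge probabilities inside and between communities, then $\lambda=(p-q)/(p+(K-1)q)$. The case $\lambda=0$ is the Erd\H{o}s--R\'enyi graph.

\subsection{The averaged graph}
We first run the process on the matrices $Q_\mu$ themselves.

\begin{lemma}\label{lem:mean}
    There is a map $g:[0,1)\to[0,1)$, depending only on $r$ and $K$, such that $\tau(Q_\mu^2)=Q_{g(\mu)}$. The equation
    \begin{equation}\label{eq:tc}
        t^2+K-1=t^{1/r}(2t+K-2)
    \end{equation}
    has exactly one solution $t_c>1$. Put $\lambda_c=(t_c-1)/(t_c+K-1)$. The iterates of $g$ tend to $0$ if started below $\lambda_c$, and to $1$ if started above $\lambda_c$.
\end{lemma}
\begin{proof}
    Let $t=(1+(K-1)\mu)/(1-\mu)\ge1$ be the ratio of the entries of $Q_\mu$ inside and between communities. For $\tau(Q_\mu^2)$ this ratio is
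    $$G(t)=\left(\frac{t^2+K-1}{2t+K-2}\right)^r\ge1,$$
    which defines $g$. The difference $G(t)-t$ has the sign of
    $$h(t)=t^2-2t^{1+1/r}-(K-2)t^{1/r}+K-1.$$
    By Descartes' rule of signs for real exponents~\cite{jameson2006}, the number of positive zeros of $h$, counted with multiplicity, is at most the number of sign changes of its coefficients, which is two. We have $h(1)=0$, $h'(1)=-K/r<0$, and $h(t)\to\infty$. Hence there is exactly one zero $t_c>1$, with $G(t)<t$ on $(1,t_c)$ and $G(t)>t$ on $(t_c,\infty)$. Orbits of $G$ therefore decrease to $1$ in the first interval and increase to infinity in the second.
\end{proof}
The map $G$ is the renormalization map of the Potts model on the diamond hierarchical lattice~\cite{derrida1983}, and fixed points of this kind appear in~\cite{vandongen2000thesis} as ``flip-flop'' states. We will see that the random graph need not follow the averaged one.

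\subsection{Walks in the random graph}
Let $B_s$ be the zero-one matrix of pairs at graph distance at most $s$, with $B_0=\Id$ and $B_{-1}=0$. Because of the loops, $B_s\le A^s$. The next lemma collects what we need about the graph, and is proved by standard arguments.

\begin{lemma}\label{lem:graph}
    Fix $L$. Under Assumption~\ref{ass:graph}, the following hold w.h.p.\ for all $1\le\ell\le L$.
    \begin{enumerate}
        \item[(a)] All row sums of $A$ lie in $[d/10,5d]$. If $\alpha>0$, then $A\Pi=(1+O(n^{-c}))\,dQ_\lambda$, and in particular the row sums of $A$ are $(1+O(n^{-c}))d$.
        \item[(b)] $A^\ell\lesssim\sum_{s=0}^{\ell}d^{(\ell-s)/2}B_s+d^\ell J/n$.
        \item[(c)] If $0<\alpha\ell<1$, the row sums of $B_\ell$ are $(1+O(n^{-c}))d^\ell$.
        \item[(d)] If $\alpha\ell>1$, then $\norm{(A/d)^\ell-Q_{\lambda^\ell}}=O(n^{-c})$.
    \end{enumerate}
\end{lemma}
\begin{proof}
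    Part (a) follows from Chernoff's bound, applied to the degree of each vertex and to its number of neighbors in each community.

    For (b), fix $i$ and let $S_s$ be the set of vertices at distance exactly $s$ from $i$. Reveal all pairs that meet $S_0\cup\dots\cup S_{s-1}$. This determines $S_s$, and leaves unrevealed the pairs between $S_s$ and any vertex $j$ at distance at least $s$ from $i$. On the event $|S_s|\le(5d)^s$, which is implied by (a), the number of neighbors of such a $j$ in $S_s\setminus\{j\}$ is a sum of independent indicators with mean $O(d^{s+1}/n)$. With probability $1-n^{-3}$ it is $O(\log n+d^{s+1}/n)$. If $\alpha=0$, it is at most $2$ with probability $1-n^{-3+o(1)}$. By a union bound, w.h.p.\ it is $\lesssim1+d^{s+1}/n$ for all such $i,j$ and all $s\le L$.

    Now $(B_sA)(i,j)$ counts the neighbors of $j$, including $j$ itself, within distance $s$ of $i$. It is at most $5d$, and it vanishes if $j$ is at distance more than $s+1$. If $j$ is at distance $s$ or $s+1$, these neighbors lie in $S_{s-1}\cup S_s$ and the previous bound applies. Therefore
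    $$B_sA\lesssim dB_{s-1}+B_{s+1}+d^{s+1}J/n.$$
    Together with $JA\le5dJ$, this gives (b) by induction on $\ell$, starting from $A^0=B_0$.

    For (c), use the same exploration. Let $s<\ell$ and suppose that $|S_{s'}|=(1+O(n^{-c}))d^{s'}$ for $s'\le s$. Each vertex $v$ outside $S_0\cup\dots\cup S_s$ joins $S_{s+1}$ independently, with probability
    $$\left(1-O(d^{s+1}/n)\right)\sum_{u\in S_s}dQ_\lambda(u,v).$$
    These probabilities sum to $(1+O(n^{-c}))d|S_s|$. Chernoff's bound gives the estimate for $|S_{s+1}|$ with probability $1-o(1/n)$, and (c) follows by a union bound over $i$.

    For (d), let $\Delta=A-dQ_\lambda$. The matrix Bernstein inequality~\cite{tropp2012} states that a sum of independent, centered, symmetric $n\times n$ matrices $Y_e$ of spectral norm at most one has spectral norm at least $t$ with probability at most $2n\exp(-t^2/(2v+2t/3))$, where $v$ is the spectral norm of $\sum_e\mathbb E\,Y_e^2$. We apply it to the off-diagonal part of $\Delta$, with one summand for each pair and $v\le d$. Since $\alpha>0$, the spectral norm of $\Delta$ is $\lesssim\sqrt d$ w.h.p. Expand
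    $$A^\ell=\Delta^\ell+\sum_{a=0}^{\ell-1}A^{\ell-1-a}(dQ_\lambda)\Delta^a.$$
    By the Cauchy--Schwarz inequality, $\norm{\Delta^\ell}\lesssim\sqrt n\,d^{\ell/2}=O(n^{-c}d^\ell)$. The rows of $A^{\ell-1-a}(dQ_\lambda)$ have entries $O(d^{\ell-a}/n)$, hence Euclidean norm $O(d^{\ell-a}/\sqrt n)$. So each term with $a\ge1$ has norm $\lesssim d^{\ell-a/2}$. Finally, (a) gives $AQ_\mu=A\Pi Q_\mu=(1+O(n^{-c}))\,dQ_{\lambda\mu}$, so the term with $a=0$ equals $(1+O(n^{-c}))\,d^\ell Q_{\lambda^\ell}$.
\end{proof}
From now on we work on the event of Lemma~\ref{lem:graph}. Each argument below uses it only for walk lengths bounded in terms of $r,K,\lambda,\alpha$.

\subsection{The first iterations}
Two parts of a row compete for its mass: the diagonal entry, which is fed by returning walks, and the bulk of distant vertices. We will show that, before normalization, their weights at iteration $k\ge1$ are about $d^{\theta_k}$ and $d^{\rho_k}$, where
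\begin{equation}\label{eq:exponents}
    \theta_k=\frac{(2r)^k}{2},\qquad \rho_0=1,\qquad \rho_{k+1}=\max\left\{2\rho_k,\ 2r\rho_k-\frac{r-1}{\alpha}\right\}.
\end{equation}
For $\alpha=0$ the second entry of the maximum is $-\infty$. In all cases $\rho_k\ge2^k$ and
\begin{equation}\label{eq:rho}
    d^{\rho_{k+1}}\approx\max\left\{d^{2\rho_k},\ n^{1-r}d^{2r\rho_k}\right\}.
\end{equation}
The exponent~\eqref{eq:alphac} decides the competition. We abbreviate $\beta=(r-1)/(2r-1)$.

\begin{lemma}\label{lem:race}
    If $\alpha<\alpha_c(r)$, then $\theta_k>\rho_k$ for some $k$. If $\alpha>\alpha_c(r)$, then $\rho_k>\theta_k$ for all $k$, and $\rho_k-\theta_k\to\infty$.
\end{lemma}
\begin{proof}
    If $\alpha=0$, then $\rho_k=2^k$ and the claim is clear. Let $\alpha>0$. The second branch in~\eqref{eq:exponents} multiplies $\rho_k-\beta/\alpha$ by $2r$, so for all $k\ge j\ge0$,
    $$\rho_k-\beta/\alpha\ge(2r)^{k-j}\left(2^j-\beta/\alpha\right).$$
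    That branch attains the maximum exactly when $2\alpha\rho_k\ge1$. Hence equality holds when $j$ is the least nonnegative integer with $2^{j+1}\alpha\ge1$. It follows that
    $$\lim_{k\to\infty}\frac{\rho_k}{\theta_k}=\max_{j\ge0}\frac{2\left(2^j-\beta/\alpha\right)}{(2r)^j}.$$
    The $j$-th term minus one has the sign of $2^j(2-r^j)-2\beta/\alpha$. So the limit is less than one if $\alpha<\alpha_c(r)$, and greater than one if $\alpha>\alpha_c(r)$. Since $\rho_{k+1}\le2r\rho_k$, the ratio $\rho_k/\theta_k$ is nonincreasing, and both claims follow.
\end{proof}

Vertices at intermediate distances must also be controlled. For this we use
$$E_{k,\ell}=\sum_{s=0}^{\ell}d^{\,r^k(\ell-s)/2}B_s.$$
This sum has a bounded number of terms, $\norm{B_s}=O(d^s)$, and an affine function of $s$ is largest at an endpoint. Consequently,
\begin{equation}\label{eq:E}
    E_{k,\ell}^{\circ r}\lesssim E_{k+1,\ell},\qquad
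    \norm{E_{k,2^k}}\lesssim\sum_{s=0}^{2^k}d^{\,r^k(2^k-s)/2+s}\lesssim d^{\max\{\theta_k,2^k\}}.
\end{equation}

\begin{lemma}\label{lem:profile}
    Fix $k$ such that $\theta_h\le\rho_h$ for all $h\le k$. Then
    \begin{equation}\label{eq:profile}
        M_k^2\lesssim d^{-2\rho_k}E_{k,2^{k+1}}+J/n,\qquad \min_iM_k^2(i,i)\gtrsim d^{2\theta_k-2\rho_k}.
    \end{equation}
\end{lemma}
\begin{proof}
    Consider the unnormalized process $W_0=A$, $W_{h+1}=(W_h^2)^{\circ r}$. We show by induction on $h\le k$ that
    \begin{equation}\label{eq:induction}
        W_h\mathbf 1\approx d^{\rho_h}\mathbf 1,\qquad M_h\approx d^{-\rho_h}W_h,\qquad W_h\lesssim E_{h,2^h}+d^{\rho_h}J/n.
    \end{equation}
    For $h=0$ this follows from Lemma~\ref{lem:graph}(a) and $A=B_1$.

    Assume~\eqref{eq:induction} and put $\ell=2^h$. Since $B_aB_b\le A^{a+b}$, Lemma~\ref{lem:graph}(b) gives
    \begin{equation*}
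    \begin{aligned}
        E_{h,\ell}^2&\lesssim\sum_{a,b=0}^{\ell}d^{\,r^h(2\ell-a-b)/2}\left(\sum_{s=0}^{a+b}d^{(a+b-s)/2}B_s+d^{a+b}J/n\right)\\
        &\lesssim E_{h,2\ell}+d^{2\rho_h}J/n.
    \end{aligned}
    \end{equation*}
    For the coefficients of $B_s$ we used $r^h\ge1$. For the coefficient of $J$ we used~\eqref{eq:E} and $\max\{\theta_h,2^h\}\le\rho_h$. The same bound shows that $E_{h,\ell}J$ and $JE_{h,\ell}$ are $\lesssim d^{\rho_h}J$. Therefore
    \begin{equation}\label{eq:square}
        W_h^2\lesssim E_{h,2\ell}+d^{2\rho_h}J/n.
    \end{equation}

    Suppose $h<k$. Taking entrywise powers in~\eqref{eq:square}, and using~\eqref{eq:rho} and~\eqref{eq:E}, gives the last claim of~\eqref{eq:induction} for $h+1$, and with it the upper bound on the row sums. For the lower bound, the row sums of $W_h^2$ are $\gtrsim d^{2\rho_h}$. Its nonzero entries are at least one, so the row sums of $W_{h+1}$ are also $\gtrsim d^{2\rho_h}$. By Jensen's inequality they are $\gtrsim n^{1-r}d^{2r\rho_h}$ as well, and~\eqref{eq:rho} yields the first claim. Since $M_h^2\approx d^{-2\rho_h}W_h^2$, the matrix $M_{h+1}$ agrees up to factors $d^{o(1)}$ with the row normalization of $W_{h+1}$. This is the second claim, and the induction is complete.

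    The upper bound in~\eqref{eq:profile} now follows from~\eqref{eq:square} with $h=k$. For the diagonal, $W_0^2(i,i)\ge d/10$ and $W_{h+1}^2(i,i)\ge\left(W_h^2(i,i)\right)^{2r}$, so $W_k^2(i,i)\gtrsim d^{2\theta_k}$.
\end{proof}

\section{Main Results}\label{sec:results}
We treat separately degrees below, above, and at the critical exponent. In each case we follow the process until it enters a region where its limit can be determined without further reference to the graph.

\subsection{Low degree leads to singletons}
The first such region is a neighborhood of the identity. Its stability is a case of the local convergence in~\cite{vandongen2000thesis}. We need the size of the neighborhood to be independent of $n$.

\begin{lemma}\label{lem:identity}
    There is $\varepsilon_0>0$, depending only on $r$, such that if all diagonal entries of some $M_k$ are at least $1-\varepsilon_0$, then the process converges to $\Id$.
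\end{lemma}
\begin{proof}
    If every row of $M_k$ has off-diagonal mass at most $\varepsilon$, then every row of $M_k^2$ has off-diagonal mass at most $2\varepsilon$. For $M_{k+1}$ this mass is at most $(2\varepsilon/(1-2\varepsilon))^r$, which is at most $\varepsilon/2$ for small $\varepsilon$.
\end{proof}

\begin{theorem}\label{theo:low}
    Under Assumption~\ref{ass:graph}, suppose that $\alpha<\alpha_c(r)$. Then w.h.p.\ the process~\eqref{eq:mcl} returns the partition into $n$ singletons.
\end{theorem}
\begin{proof}
    Since $\theta_0<\rho_0$, Lemma~\ref{lem:race} provides a least $k\ge0$ with $\theta_{k+1}>\rho_{k+1}$. As $\rho_{k+1}\ge2^{k+1}$, we have $r^{k+1}>2$. Apply Lemma~\ref{lem:profile} at this $k$. The term $B_0$ does not contribute off the diagonal, so by~\eqref{eq:rho}, for every $i$,
    $$d^{2r\rho_k}\sum_{j\ne i}M_k^2(i,j)^r\lesssim\sum_{s=1}^{2^{k+1}}d^{\,\theta_{k+1}-s(r^{k+1}/2-1)}+d^{\rho_{k+1}}\lesssim d^{\,\theta_{k+1}-c}.$$
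    On the other hand, $d^{2r\rho_k}M_k^2(i,i)^r\gtrsim d^{\theta_{k+1}}$. Since $d\to\infty$, the diagonal entries of $M_{k+1}$ tend to one uniformly, and Lemma~\ref{lem:identity} applies.
\end{proof}
This is the mode collapse of~\cite{marchi2024}, with each row collapsing onto its own vertex. The threshold does not involve $\lambda$ or $K$. For example, $\alpha_c(2)=2/3$, $\alpha_c(3/2)=1/2$, and $\alpha_c(6/5)=0.127\ldots$ Since $\alpha_c(r)>0$ for all $r>1$, the theorem applies whenever $d$ is a large multiple of $\log n$, where other algorithms recover the communities exactly.

\subsection{High degree leads to exact recovery or to a single cluster}
Here we need two further lemmas. The first says that a matrix close to $Q_\mu$, with $\mu$ near $0$ or $1$, has already determined its clusters. The process does not stay near these matrices, because the temperature amplifies the small differences between columns. We therefore use $V_{[n]}$ to weigh this growth against the decay of the entries between clusters.

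\begin{lemma}\label{lem:lock}
    There is $\varepsilon_1>0$, depending only on $r$ and $K$, with the following property. Suppose that $|M_k-Q_\mu|\le\varepsilon_1Q_\mu$ for some $k$ and $\mu$. If $\mu\le\varepsilon_1$, the process returns the single cluster $[n]$. If $\mu\ge1-\varepsilon_1$, it returns the planted partition.
\end{lemma}
\begin{proof}
    Let $\mathcal P$ be the claimed partition and $C(i)$ the part containing $i$. In this proof, constants depend only on $r$ and $K$. We write each iterate in the form
    $$M(i,j)=\frac{R(i,j)a_j}{N_i},\qquad N_i=\sum_lR(i,l)a_l,$$
    with $a$ a positive vector. Let $\delta$ be the maximum of $|R(i,j)-1|$ over pairs in the same part. Let $\eta$ be the maximum of $R(i,j)$ over pairs in different parts, or zero if there are none. Our Lyapunov function is
    $$u=\max\left\{\delta,\ \eta\exp V_{[n]}(a)\right\}.$$
    At the given iteration we take $a=\mathbf 1$ and $R=(n/|\mathcal P|)M_k$, so that $u=O(\varepsilon_1)$.

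    Suppose $u$ is small. Since the parts have equal size, $N_l=(1+O(u))\sum_{j\in C(l)}a_j$. Hence the weights $w_l=a_l/N_l$ have total $w(C)=1+O(u)$ on each part $C$. Define
    $$b_i=\frac{1}{w(C(i))}\sum_{l\in C(i)}R(i,l)w_l,\qquad \tilde b_j=\sum_{l\in C(j)}w_lR(l,j).$$
    Both are $1+O(u)$. As $M^2(i,j)=(a_j/N_i)\sum_lR(i,l)w_lR(l,j)$, the next iterate has the same form, with
    \begin{equation}\label{eq:update}
        R'(i,j)=\left(\frac{\sum_lR(i,l)w_lR(l,j)}{b_i\tilde b_j}\right)^r,\qquad a'_j=\left(a_j\tilde b_j\right)^r.
    \end{equation}

    Let $i,j$ lie in the same part $C$. The sum over $l\in C$ in~\eqref{eq:update} differs from $b_i\tilde b_j$ by $w(C)$ times the covariance of $R(i,\cdot)$ and $R(\cdot,j)$ under the weights $w_l/w(C)$. This difference is $O(\delta^2)$. The remaining $l$ contribute $O(\eta^2)$, so $\delta'=O(u^2)$. If $i,j$ lie in different parts, every term of the sum contains an entry of $R$ that is at most $\eta$, so $\eta'=O(\eta^r)$. Finally,
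    $$V_{[n]}(a')\le rV_{[n]}(a)+O(u).$$
    Thus $u'=O(u^2+u^r)\le u/2$ if $\varepsilon_1$ is small enough, and $u$ tends to zero.

    It remains to identify the limit. Count iterations by $h$, starting from the given one. By~\eqref{eq:update}, $\log a_j(h+1)=r\log a_j(h)+e_j(h)$ with $e_j(h)\to0$. Therefore, as $h\to\infty$,
    $$\log a_j(h)=r^h\sigma_j+o(1),\qquad \sigma_j=\sum_{l\ge0}r^{-l-1}e_j(l).$$
    Row $i$ of the iterate is within $O(u)$ of the normalized restriction of $a$ to $C(i)$. This restriction converges to the uniform vector on the set where $\sigma$ attains its maximum over $C(i)$.
\end{proof}

The second lemma gives a condition under which a small perturbation is still small after the temperature is applied, even though the dimension grows.

\begin{lemma}\label{lem:robust}
    Let $\alpha>0$, and let $x,\bar x$ be probability vectors supported on $I\subseteq[n]$. Suppose that, for some vector $z\ge0$,
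    $$\norm{x-\bar x}=O(n^{-c}),\qquad \bar x\lesssim\frac{1}{|I|},\qquad x\lesssim\frac1{|I|}+z,\qquad \sum_jz_j^r=O\left(n^{-c}|I|^{1-r}\right).$$
    Then $\norm{\tau(x)-\tau(\bar x)}=O(n^{-c})$ and $Z(x)=(1+O(n^{-c}))Z(\bar x)$.
\end{lemma}
\begin{proof}
    Put $f=|I|x$, $\bar f=|I|\bar x$, and $h=|I|z$, and let $\norm{\cdot}_s$ be the $L^s$ norm for the uniform probability on $I$. For some $\kappa=n^{o(1)}$ we have $|f-\bar f|\le\kappa+\kappa h$, and so $|f-\bar f|\le\min\{|f-\bar f|,\kappa\}+\kappa h$. Hence
    $$\norm{f-\bar f}_r\le\kappa^{1-1/r}\norm{f-\bar f}_1^{1/r}+\kappa\norm{h}_r=O(n^{-c}).$$
    Since $\norm{\bar f}_r\le n^{o(1)}$, H\"older's inequality gives
    $$\norm{f^r-\bar f^r}_1\le r\norm{f-\bar f}_r\left(\norm{f}_r+\norm{\bar f}_r\right)^{r-1}=O(n^{-c}).$$
    Both claims follow, because $\norm{\bar f^r}_1\ge1$.
\end{proof}

\begin{theorem}\label{theo:high}
    Under Assumption~\ref{ass:graph}, suppose that $\alpha>\alpha_c(r)$ and $\alpha\notin\{\frac12,\frac14,\frac18,\dots\}$. Let $m=\lfloor\log_2(1/\alpha)\rfloor$, and let $\lambda_c$ be as in Lemma~\ref{lem:mean}.
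    \begin{enumerate}
        \item If $\lambda^{2^m}>\lambda_c$, then w.h.p.\ the process~\eqref{eq:mcl} returns the planted partition.
        \item If $\lambda^{2^m}<\lambda_c$, then w.h.p.\ it returns the single cluster $[n]$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    By Lemma~\ref{lem:race}, $\rho_k>\theta_k$ for all $k$, so~\eqref{eq:profile} holds for every fixed $k$. From~\eqref{eq:exponents} and the choice of $m$, we have $\rho_k=2^k$ for $k\le m$, while for $k\ge m$,
    \begin{equation}\label{eq:after}
        \rho_{k+1}>2^{k+1},\qquad n^{1-r}\approx d^{\,\rho_{k+1}-2r\rho_k}.
    \end{equation}

    We first show that the temperature has no effect during the first $m$ iterations:
    \begin{equation}\label{eq:early}
        \norm{M_k-(A/d)^{2^k}}=O(n^{-c}),\qquad 0\le k\le m.
    \end{equation}
    For $k=0$ this is Lemma~\ref{lem:graph}(a). Assume it for some $k<m$ and put $\ell=2^{k+1}$. Then $\alpha\ell<1$, and $\theta_{k+1}<\rho_{k+1}=\ell$ gives $r^{k+1}<2$. Fix $i$, let $I$ be the ball of radius $\ell$ around $i$, and let $\bar x$ be uniform on $I$. The row $x=M_k^2(i,\cdot)$ is supported on $I$.

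    We have $A^\ell\ge B_\ell$, and both matrices have row sums $(1+O(n^{-c}))d^\ell$ by Lemma~\ref{lem:graph}(a,c). So row $i$ of $(A/d)^\ell$ is within $O(n^{-c})$ of $\bar x$, and by the induction hypothesis so is $x$. By~\eqref{eq:profile}, $x\lesssim1/|I|+z$, where
    $$z=d^{-\ell}\sum_{s<\ell}d^{\,r^k(\ell-s)/2}B_s(i,\cdot),\qquad
    \sum_jz_j^r\lesssim d^{\ell(1-r)}\sum_{s<\ell}d^{-(\ell-s)(1-r^{k+1}/2)}.$$
    The last expression is $O(n^{-c}|I|^{1-r})$. By Lemma~\ref{lem:robust}, $M_{k+1}(i,\cdot)$ is within $O(n^{-c})$ of $\tau(\bar x)=\bar x$. This proves~\eqref{eq:early}.

    Next, the process starts to follow the averaged graph. Put $\mu_m=\lambda^{2^m}$ and $\mu_{k+1}=g(\mu_k)$. We claim that for every fixed $k\ge m$,
    \begin{equation}\label{eq:late}
        \norm{M_k^2-Q_{\mu_k}^2}=O(n^{-c}),\qquad \norm{M_{k+1}-Q_{\mu_{k+1}}}=O(n^{-c}).
    \end{equation}
    For $k=m$, the first estimate follows from~\eqref{eq:early} and Lemma~\ref{lem:graph}(d), as $2^{m+1}\alpha>1$. The second estimate at $k$ implies the first at $k+1$. To pass from the first to the second, apply Lemma~\ref{lem:robust} with $I=[n]$, $\bar x=Q_{\mu_k}^2(i,\cdot)$, and $z=d^{-2\rho_k}E_{k,2^{k+1}}(i,\cdot)$. Its hypotheses hold by~\eqref{eq:profile}, since~\eqref{eq:E} and~\eqref{eq:after} give
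    $$\sum_jz_j^r\lesssim d^{\max\{\theta_{k+1},2^{k+1}\}-2r\rho_k}=O\left(n^{-c}n^{1-r}\right).$$

    We also need~\eqref{eq:late} for columns. In each application of Lemma~\ref{lem:robust} above, $Z(\bar x)$ was independent of $i$ up to a factor $1+O(n^{-c})$. The same is then true of $Z(M_k^2(i,\cdot))$, and~\eqref{eq:pi} gives, for every fixed $k\ge0$,
    $$V_{[n]}(\pi_{k+1})\le rV_{[n]}(\pi_k)+O(n^{-c}).$$
    As $V_{[n]}(\pi_0)=O(n^{-c})$, we get $V_{[n]}(\pi_k)=O(n^{-c})$. By reversibility, $M_k^\top=(1+O(n^{-c}))M_k$.

    Finally, we obtain entrywise control. By Lemmas~\ref{lem:mean} and~\ref{lem:race}, we can fix $k\ge m$ such that $2(\rho_k-\theta_k)\ge1/\alpha$, and such that $\mu_{k+2}\ge1-\varepsilon_1$ in case (1) or $\mu_{k+2}\le\varepsilon_1$ in case (2). The entries of $E_{k,2^{k+1}}$ are $O(d^{2\theta_k})$, so $M_k^2\lesssim J/n$ by~\eqref{eq:profile}, and $M_{k+1}\lesssim J/n$ by~\eqref{eq:tau}. Write $M=M_{k+1}$ and $Q=Q_{\mu_{k+1}}$. Every entry of $M^2-Q^2=(M-Q)M+Q(M-Q)$ is at most
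    $$\norm{M-Q}\max_{i,j}M(i,j)+\frac Kn\norm{M^\top-Q}=O(n^{-1-c})$$
    in absolute value. The entries of $Q^2$ are at least $(1-\mu_{k+1}^2)/n$, so $M^2=(1+o(1))Q^2$ and $M_{k+2}=(1+o(1))Q_{\mu_{k+2}}$. Lemma~\ref{lem:lock} completes the proof.
\end{proof}
The power $2^m$ has a simple meaning. Until the walk has spread over the whole graph, each row is nearly uniform on a ball, and the temperature cannot favor one community over another. Expansion meanwhile keeps weakening the signal. For $r=2$ the theorem concerns $\alpha>2/3$, so $m=0$ and the condition for recovery is $p/q>t_c$. When $K=2$, equation~\eqref{eq:tc} gives $t_c=y^2=3.38\ldots$, where $y^3=y^2+y+1$. When $K=3$, it gives $t_c=4$.

\begin{remark}
    The two theorems show what can be gained by tuning $r$. The function $\alpha_c(r)$ increases continuously from $0$ to $1$, and $\lambda_c=\lambda_c(r)$ is continuous and decreasing. For $\alpha\in(0,1)$ not a power of $1/2$, let $r_\alpha$ solve $\alpha_c(r_\alpha)=\alpha$. If $\lambda^{2^m}>\lambda_c(r_\alpha)$, every $r$ slightly below $r_\alpha$ recovers the communities. If $\lambda^{2^m}<\lambda_c(r_\alpha)$, every $r<r_\alpha$ gives one cluster and every $r>r_\alpha$ gives singletons.
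\end{remark}

\begin{remark}
    When $\lambda=0$ the communities play no role, and the proof holds for all $n$ with $\Pi$ replaced by $J/n$. Taking $d=n/2$ shows that, for each $r>1$, the convergence conjectured by van Dongen holds for all but a vanishing fraction of the graphs on $[n]$. We make no claim about every graph.
\end{remark}

\subsection{Critical degree leads to a sharp transition}
For $r>3/2$ the maximum in~\eqref{eq:alphac} is attained at $j=0$, so $\alpha_c(r)=2\beta>1/2$. At such degrees every pair of vertices has many common neighbors, and we can follow the process for an unbounded number of iterations. Put $\mu_0=\lambda$, $\mu_{k+1}=g(\mu_k)$, and
\begin{equation}\label{eq:gamma}
    \zeta_k=\frac{\left(1+(K-1)\mu_k^2\right)^r+(K-1)\left(1-\mu_k^2\right)^r}{K},\qquad
    \gamma=\prod_{k=0}^\infty\zeta_k^{-2/(2r)^{k+1}}.
\end{equation}
Each row of $Q_{\mu_k}^2$ has $Z=n^{1-r}\zeta_k$. Since $1\le\zeta_k\le K^{r-1}$, the product converges and $K^{-2\beta}\le\gamma\le1$.

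\begin{theorem}\label{theo:critical}
    Under Assumption~\ref{ass:graph}, suppose that $r>3/2$, and let $d_c=\gamma\,n^{(2r-2)/(2r-1)}$.
    \begin{enumerate}
        \item If $\limsup d/d_c<1$, then w.h.p.\ the process~\eqref{eq:mcl} returns the partition into singletons.
        \item If $\liminf d/d_c>1$, then w.h.p.\ it returns the planted partition when $\lambda>\lambda_c$, and the single cluster $[n]$ when $\lambda<\lambda_c$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    By Theorems~\ref{theo:low} and~\ref{theo:high} we may assume $\alpha=2\beta$. Write $X_k=M_k^2$ and define
    $$\delta_k=\max_{i\ne j}\left|\frac{X_k(i,j)}{Q_{\mu_k}^2(i,j)}-1\right|,\qquad
    \eta_k(i)=\frac{n^{r-1}X_k(i,i)^r}{\zeta_k},$$
    together with $e_k=\delta_k+\max_i\eta_k(i)+1/n$. Since $d^2/n\ge n^c$, Chernoff's bound for the numbers of common neighbors and Lemma~\ref{lem:graph}(a) show that w.h.p.\ $\delta_0=O(n^{-c})$ and $X_0(i,i)=(1+O(n^{-c}))/d$ for all $i$.

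    We start with a one-step estimate whose constants do not depend on $k$. If $e_k$ is small, then $Z(X_k(i,\cdot))=(1+O(e_k))n^{1-r}\zeta_k$. So $M_{k+1}$ has diagonal entries $(1+O(e_k))\eta_k(i)$ and off-diagonal entries $(1+O(e_k))Q_{\mu_{k+1}}(i,j)$. We square this matrix, and bound the terms that contain a diagonal entry using $Q_\mu\le KQ_\mu^2$, which holds for all $\mu\in[0,1)$. This gives
    \begin{equation}\label{eq:onestep}
        \delta_{k+1}=O(e_k),\qquad X_{k+1}(i,i)=(1+O(e_k))\left(\eta_k(i)^2+Q_{\mu_{k+1}}^2(i,i)\right).
    \end{equation}

    We compare $\log(n^{2\beta}X_k(i,i))$ with the sequence
    $$y_0=\log(n^{2\beta}/d),\qquad y_{k+1}=2ry_k-2\log\zeta_k.$$
    By~\eqref{eq:gamma}, $y_k=(2r)^k\log(d_c/d)+O(1)$ uniformly in $k$. Put $b=\min\{\beta,1-2\beta\}/(6r)$, and let $k_1$ be the first $k$ with $|y_k|>b\log n$. Since $y_0=o(\log n)$ and $|\log(d_c/d)|$ is bounded away from zero, for large $n$ we have $1\le k_1=O(\log\log n)$ and $|y_{k_1}|\le3rb\log n$. Moreover, $y_{k_1}$ is positive in case (1) and negative in case (2).

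    Let $t_k=\delta_k+\max_i|\log(n^{2\beta}X_k(i,i))-y_k|$, so that $t_0=O(n^{-c})$. The identity $r-1-2r\beta=-\beta$ gives
    $$\eta_k(i)^2=n^{-2\beta}\exp\left(y_{k+1}+O(t_k)\right).$$
    If $k<k_1$ and $t_k$ is small, this lies between $n^{-1+c}$ and $n^{-c}$, with $c$ independent of $k$. Then~\eqref{eq:onestep} gives $t_{k+1}=O(t_k+n^{-c})$. Over $O(\log\log n)$ steps the errors grow by at most a power of $\log n$. By induction, $t_k=O(n^{-c})$ for all $k\le k_1$, with a smaller $c$.

    In case (1), the following holds at $k=k_1$ with $v=b$: the off-diagonal entries of $X_k$ are $\lesssim1/n$, and its diagonal entries are $\gtrsim n^{-2\beta+v}$. Whenever this holds, \eqref{eq:tau} shows that $M_{k+1}$ has off-diagonal entries $\lesssim1/n$ and diagonal entries $\gtrsim\min\{1,n^{-\beta+rv}\}$. Squaring a stochastic matrix at most doubles its largest off-diagonal entry. So the same statement holds at $k+1$, with $v$ replaced by $\min\{2rv,2\beta\}$. After a bounded number of steps $v=2\beta$. The next inflation then makes all diagonal entries $1-o(1)$, and Lemma~\ref{lem:identity} applies.

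    In case (2), the following holds at $k=k_1$ with $v=b$: we have $\delta_k=o(1)$, and the diagonal entries of $X_k$ are $O(n^{-2\beta-v})$. Whenever this holds, $\eta_k(i)=O(n^{-\beta-rv})$. By~\eqref{eq:onestep}, the same statement holds at $k+1$, with $v$ replaced by $\min\{2rv,1-2\beta\}$. After a bounded number of steps $v=1-2\beta$, so that $\eta_k(i)=O(1/n)$. Then~\eqref{eq:onestep} gives $X_{k+1}=(1+o(1))Q_{\mu_{k+1}}^2$, now including the diagonal. It follows that $M_{k+h}=(1+o(1))Q_{\mu_{k+h}}$ for every fixed $h\ge2$. By Lemma~\ref{lem:mean} we can fix $h$ so that $\mu_l$ is within $\varepsilon_1$ of its limit for all $l\ge h$. Lemma~\ref{lem:lock} completes the proof.
\end{proof}
For the Erd\H{o}s--R\'enyi graph, $\gamma=1$. With the default inflation and any fixed $\varepsilon>0$, MCL therefore returns $n$ clusters when $2\log n\le d\le(1-\varepsilon)n^{2/3}$, and one cluster when $d\ge(1+\varepsilon)n^{2/3}$.

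\section{Conclusion}
Viewing Markov clustering as a closed loop at low temperature has allowed us to determine its output on the planted partition model. The temperature amplifies both the preference of a walk for its own community and its preference for its own starting point. Recovery succeeds when the first effect overcomes mixing and the second does not. For any fixed inflation this requires a degree polynomial in $n$, far above the logarithmic degree at which recovery is possible.

We have not treated the boundary cases: $\lambda^{2^m}=\lambda_c$; the values $\alpha=\frac12,\frac14,\dots$ when they exceed $\alpha_c(r)$; $\alpha=\alpha_c(r)$ for $r\le3/2$; and $d=(1+o(1))d_c$ for $r>3/2$. Our results also leave open the effect of unequal communities, of the pruning used in implementations, and of an inflation that tends to one as the graph grows.

\begin{thebibliography}{10}

\bibitem{abbe2018}
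E.~Abbe, \emph{Community detection and stochastic block models: recent developments}, Journal of Machine Learning Research \textbf{18} (2018), no.~177, 1--86.

\bibitem{abbe2016}
E.~Abbe, A.~S. Bandeira, and G.~Hall, \emph{Exact recovery in the stochastic block model}, IEEE Transactions on Information Theory \textbf{62} (2016), no.~1, 471--487.

\bibitem{brohee2006}
S.~Broh\'ee and J.~van Helden, \emph{Evaluation of clustering algorithms for protein-protein interaction networks}, BMC Bioinformatics \textbf{7} (2006), 488.

\bibitem{derrida1983}
B.~Derrida, L.~De~Seze, and C.~Itzykson, \emph{Fractal structure of zeros in hierarchical models}, Journal of Statistical Physics \textbf{33} (1983), 559--569.

\bibitem{enright2002}
A.~J. Enright, S.~van Dongen, and C.~A. Ouzounis, \emph{An efficient algorithm for large-scale detection of protein families}, Nucleic Acids Research \textbf{30} (2002), no.~7, 1575--1584.

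\bibitem{jameson2006}
G.~J.~O. Jameson, \emph{Counting zeros of generalised polynomials: Descartes' rule of signs and Laguerre's extensions}, The Mathematical Gazette \textbf{90} (2006), 223--234.

\bibitem{kiwi2023}
M.~Kiwi, L.~Lichev, D.~Mitsche, and P.~Pra{\l}at, \emph{Label propagation on binomial random graphs}, arXiv preprint (2023).

\bibitem{kothapalli2013}
K.~Kothapalli, S.~V. Pemmaraju, and V.~Sardeshmukh, \emph{On the analysis of a label propagation algorithm for community detection}, International Conference on Distributed Computing and Networking (ICDCN), 2013.

\bibitem{lancichinetti2009}
A.~Lancichinetti and S.~Fortunato, \emph{Community detection algorithms: a comparative analysis}, Physical Review E \textbf{80} (2009), 056117.

\bibitem{mahatha2026}
K.~Mahatha, J.~Dolz, and C.~Desrosiers, \emph{SPARK: Stochastic propagation via affinity-guided random walk for training-free unsupervised segmentation}, arXiv preprint arXiv:2602.00516 (2026).

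\bibitem{marchi2024}
M.~Marchi, S.~Soatto, P.~Chaudhari, and P.~Tabuada, \emph{Heat death of generative models in closed-loop learning}, arXiv preprint (2024).

\bibitem{mossel2016}
E.~Mossel, J.~Neeman, and A.~Sly, \emph{Consistency thresholds for the planted bisection model}, Electronic Journal of Probability \textbf{21} (2016).

\bibitem{tropp2012}
J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Foundations of Computational Mathematics \textbf{12} (2012), no.~4, 389--434.

\bibitem{vandongen2000thesis}
S.~van Dongen, \emph{Graph clustering by flow simulation}, Ph.D. thesis, Utrecht University, 2000.

\bibitem{vandongen2000performance}
S.~van Dongen, \emph{Performance criteria for graph clustering and Markov cluster experiments}, Report INS-R0012, CWI, Amsterdam, 2000.

\bibitem{vandongen2008}
S.~van Dongen, \emph{Graph clustering via a discrete uncoupling process}, SIAM Journal on Matrix Analysis and Applications \textbf{30} (2008), no.~1, 121--141.

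\end{thebibliography}

\end{document}
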